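# The Sample Cost of Mode Blindness: Mask Resampling and a Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

When $s$ of $N$ tokens are visible, masked prediction can misweight well-separated modes at an excess risk of only $e^{-\Omega(s)}$ (Cai and Shi, 2026). How much data does it take to overcome this blindness? With one mask per sample, the fitted mode weight has asymptotic variance $e^{\Omega(s)}$. We determine how far this cost falls when each sample is reused with fresh masks. Our main result is a lower bound of $N^{-O(1)}e^{\Omega(s^2/N)}$, valid for any number of masks. It holds for every permutation-invariant schedule that keeps at least $s$ tokens visible, and for every distribution with pinned modes and a constant rate of token noise. A matching upper bound holds for concentrated modes with bounded evidence per token. Such modes are estimated as efficiently as by maximum likelihood when $s=o(\sqrt N)$, even though the objective is exponentially blind. Two constructions show that the lower bound fails without noise and fails without permutation invariance. For Cai and Shi's own example, we compute the efficiency at $s\asymp\sqrt N$ exactly and prove that $e^{o(s^2/N)}$ samples make the fitted model collapse onto one mode.

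## 1 Introduction

A masked predictor learns about the frequency of a mode only from contexts that leave the mode in doubt. Cai and Shi (2026) make this precise. The excess risk of a reweighted model is comparable to the residual mode uncertainty $U$, which is $e^{-\Omega(s)}$ when $s$ visible tokens pin down the mode. They also compute a sampling cost for this *mode blindness*, with one mask drawn per example. Training commonly revisits each example under new masks, however (Liu et al., 2019). How much of the cost must be paid in data, and how much can be paid in masks?

Consider strings of $N$ spins, each agreeing with a hidden sign with probability $0.9$. A context is ambiguous when about half of its $s$ spins disagree with that sign. A random mask rarely produces such a context, but for small $s$ almost every string has some mask that does. The strings that carry most of the signal have $\Theta(s)$ more disagreeing spins than average. For $s\ll\sqrt N$ this surplus is within ordinary fluctuations. For $s\gg\sqrt N$ it has probability $e^{-\Theta(s^2/N)}$.

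This heuristic relies on one statistic of one distribution. We prove that its exponent is a lower bound for *all* noisy data with pinned modes, whatever the dependence between tokens and however the modes are defined. The proof compares two effects of adding a little more noise. The noise erases part of the mask, which raises the prediction error by a hypercontractive inequality. Yet it moves the data distribution only slightly. Both can hold only if the training signal is concentrated on rare samples.

Our contributions are:

1. We prove that the asymptotic variance on noisy data is at least $N^{-O(1)}e^{\Omega(\Lambda^2/N)}$ whenever $U\le e^{-\Lambda}$ with $\Lambda\le N$ (Thm. 5.1). Mode pinning gives the exponent $s^2/N$ (Cor. 5.1). The bound extends to models that also learn the mode components (Cor. 5.2).
2. We prove a matching upper bound for concentrated modes with bounded evidence per token (Thm. 5.2).
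3. We construct exponentially blind problems with bounded variance when either noise or permutation invariance is dropped (Prop. 5.1). In one of them, masked prediction returns exactly the maximum-likelihood estimate.
4. For the conditioned-product mixture of Cai and Shi, we show that $e^{\Theta(s^2/N)}$ is also the finite-sample scale separating recovery from collapse (Thm. 6.1).

## 2 Related Work

**Blindness to mixture weights.** Wenliang and Kanagawa (2020) describe the insensitivity of score-based methods to mixture weights. Dennehy et al. (2026) explain how intermediate noise levels restore sensitivity in diffusion models. For masked prediction, we take the reweighting family, the pinning assumption and the curvature identity from Cai and Shi (2026). Zhang et al. (2026) study the coding guarantees implied by a small masked loss. The theorems of the last two papers concern population risk.

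**Statistical efficiency.** Li et al. (2024) bound the asymptotic variance of masked prediction from above by a Poincaré constant. For one mask per sample, their information-matrix equality gives variance exactly $1/U$ in our setting. Koehler et al. (2023) prove that a sparse cut makes score matching inefficient by a factor on the scale of the inverse size of the cut. Our results show that the analogous statement is false for masked blocks once masks are resampled, and identify what replaces it. We know of no earlier general lower bound that remains nontrivial when the number of masks per sample exceeds $1/U$.

**Mask resampling.** Dillon and Lebanon (2010) derive sandwich variances for composite likelihoods with randomly selected terms. Our Lemma 4.1(i) is a calculation of that kind. Medina Moreira et al. (2026) show that resampling masks can lower recovery thresholds in a model of masked autoencoding.

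**Tools.** Hypercontractivity of product channels goes back to Ahlswede and Gács (1976), and Nair and Wang (2016) treat the binary erasure channel. We prove the biased version that we need. Our change of measure is the one behind the Chapman–Robbins (1951) bound. The estimating equation is a mask-averaged form of Bennett's (1976) acceptance ratio. Domination by one sample, which drives Thm. 6.1(iii), is familiar from the random energy model (Derrida, 1981) and from importance sampling (Chatterjee and Diaconis, 2018).

## 3 Problem Setup

Auxiliary lemmas are in Appx. A, and proofs of the main-text statements are in Appx. B.

**Data and modes.** Let $p$ be a distribution on $\mathcal X=\mathcal A^N$, with $\mathcal A$ finite and $N\ge2$. Fix a partition $\mathcal X=\mathcal X_+\sqcup\mathcal X_-$. Write
$$Z(x)=\mathbf 1\{x\in\mathcal X_+\},\qquad w=p(\mathcal X_+)\in(0,1),\qquad p^\tau=p(\cdot\mid\mathcal X_\tau).$$
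The reweighting family is $q_\lambda=\lambda p^++(1-\lambda)p^-$. Put $a=\operatorname{logit}\lambda$ and $a^\star=\operatorname{logit}w$. Let $\phi$ be the logistic function, and for $V\subseteq[N]$ let $\ell_V(x)=\log\big(p_V^+(x_V)/p_V^-(x_V)\big)$. The mode posterior and the residual mode uncertainty are
$$\beta_V(x)=\phi\big(a^\star+\ell_V(x)\big),\qquad U_V=\mathbb E_p(Z-\beta_V)^2=\mathbb E_p[\beta_V(1-\beta_V)].$$

**Mask schedules.** We describe a schedule $\mu$ by the law of its visible set $V$. We write $U_\mu=\mathbb E_{V\sim\mu}U_V$ and assume $U_\mu>0$. A schedule is *exchangeable* if it is invariant under permutations of $[N]$. For an integer $1\le s\le N-1$, the schedule $\mu_s$ is uniform on sets of size $s$. The schedule $\mu_s^{\rm ind}$ reveals each coordinate independently with probability $s/N$.

**Definition 3.1 (Masked estimator).** Draw $X^1,\dots,X^n\sim p$ and masks $V_{kj}\sim\mu$, all independently. With $B$ masks per sample, the empirical risk is
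$$\widehat R(a)=-\frac1{nB}\sum_{k=1}^n\sum_{j=1}^B\log q_\lambda\big(X^k_{[N]\setminus V_{kj}}\mid X^k_{V_{kj}}\big).$$
For $B=\infty$, the average over $j$ is replaced by the expectation over $V\sim\mu$. Let $\hat a$ be any minimizer in $[-\infty,\infty]$, and let $\hat\lambda=\phi(\hat a)$.

The benchmark is maximum likelihood. It returns the empirical frequency of $\mathcal X_+$, whose logit has asymptotic variance $1/(w(1-w))$.

**Remark 3.1 (Masked diffusion).** Apply the chain rule to the masked coordinates in a uniformly random order. This writes the mask-averaged loss under $\mu_s$ as the sum of the average single-token losses at visible sizes $s,\dots,N-1$. The case $B=\infty$ therefore also covers the any-order form of the masked-diffusion objective with its first $s$ levels removed.

## 4 From Residual Uncertainty to Estimation Variance

For $x\in\operatorname{supp}p$, define the *escape probability*
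$$g(x)=\mathbb E_{V\sim\mu}\,|Z(x)-\beta_V(x)|.$$
This is the chance that masking $x$ and redrawing the masked block from $p$ changes its mode. Set
$$\sigma_\mu^2=\frac{\mathbb E_p\,g^2}{U_\mu^2},\qquad \mathcal I_\mu=w(1-w)\,\sigma_\mu^2 .$$

**Lemma 4.1 (Variance decomposition).** Let $1\le B\le\infty$.

(i) As $n\to\infty$, $\sqrt n(\hat a-a^\star)$ converges in law to a centered normal with variance
$$\sigma^2_{\mu,B}=\frac1B\cdot\frac1{U_\mu}+\Big(1-\frac1B\Big)\sigma_\mu^2 .$$

(ii) We have $\mathbb E_p\,g=2U_\mu$ and $\sigma_\mu^2\le\sigma^2_{\mu,B}\le1/U_\mu$. Moreover,
$$\mathcal I_\mu=(1-w)\frac{\mathbb E_{p^+}g^2}{(\mathbb E_{p^+}g)^2}+w\,\frac{\mathbb E_{p^-}g^2}{(\mathbb E_{p^-}g)^2}\ \ge 1. \tag{1}$$

(iii) For every $n$ and $0<u\le1$, $\ \mathbb P(|\hat a-a^\star|\ge u)\le40\,\sigma^2_{\mu,B}/(nu^2)$.

Thus $\mathcal I_\mu$ is the variance, relative to maximum likelihood, that remains after unlimited resampling. Mode blindness says that $g$ is small on average. By (1), $\mathcal I_\mu$ instead measures how unevenly $g$ is spread over each mode.

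**Remark 4.1 (Counting masks is not enough).** Dropping the cross terms in $g^2$ gives $\sigma^2_{\mu_s}\ge1/\big(\binom Ns U_{\mu_s}\big)$. This is useful when few tokens are masked. It is vacuous when $s=o(N)$ and $U_{\mu_s}=e^{-\Theta(s)}$.

## 5 The Square-Root Barrier and Its Sharpness

### 5.1 A Lower Bound for All Noisy Data

**Assumption 5.1 (Token noise).** There are $\gamma\in(0,1)$, $A\ge1$ and a distribution $\nu$ with $A^{-1}\nu\le p\le A\nu$, where $\nu$ is generated as follows. Draw a string from an arbitrary law. Then replace each token independently, with probability $\gamma$, by a fresh draw from a fixed law $\xi$ on $\mathcal A$.

Equivalently, $\nu$ is a mixture of arbitrarily many product laws whose factors dominate $\gamma\xi$. This includes Ising models with bounded degree, couplings and fields, at any fixed temperature: one hidden spin per edge makes the original spins conditionally independent with bounded fields. It also includes the example of Sec. 6. The assumption places no condition on the partition.

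**Theorem 5.1 (Variance lower bound).** Suppose Asm. 5.1 holds and $\mu\in\{\mu_s,\mu_s^{\rm ind}\}$. If $U_\mu\le e^{-\Lambda}$ with $0\le\Lambda\le N$, then for every $B$,
$$\sigma^2_{\mu,B}\ \ge\ \sigma_\mu^2\ \ge\ \frac1{14A^{3/2}N^5}\,\exp\Big(\frac{\gamma\Lambda^2}{72N}\Big).$$

The bound does not depend on the alphabet. We combine it with the geometry that causes blindness.

**Assumption 5.2 (Mode pinning).** There are $C_0,c>0$ with $U_V\le C_0e^{-c|V|}$ for every $V\subseteq[N]$.

For fixed $w$ and constants independent of $N$, this is equivalent to the pinning assumption of Cai and Shi. One direction is their Cor. 5.2. For the other, apply Markov's inequality to the opposite-mode posterior, whose mean under $p^\tau$ is $U_V/p(\mathcal X_\tau)$.

**Corollary 5.1 (Square-root barrier).** Suppose Asms. 5.1 and 5.2 hold. Let $\mu$ be $\mu_s^{\rm ind}$, or any exchangeable schedule that always leaves at least $s$ coordinates visible. There is $c'=c'(\gamma,A,C_0,c)>0$ such that, for every $B$,
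$$\sigma^2_{\mu,B}\ \ge\ c'N^{-6}\,e^{c's^2/N}.$$

The variance is therefore superpolynomial once $s\gg\sqrt{N\log N}$, and it is $e^{\Omega(N)}$ at every fixed masking ratio.

**Jointly learned components.** Let $\{q_\vartheta\}$ be a smooth family with fixed support and $q_{\vartheta^\star}=p$. Denote its score at $\vartheta^\star$ by $S(x)$ and its Fisher matrix by $\mathbf F$. At $\vartheta^\star$, let $\mathbf H$ be the Hessian of the population masked risk, and let $\boldsymbol\Sigma$ be the covariance of the mask-averaged gradient. Assume $\mathbf F$ and $\mathbf H$ are invertible. The sandwich covariance $\boldsymbol\Gamma=\mathbf H^{-1}\boldsymbol\Sigma\mathbf H^{-1}$ is to be compared with $\mathbf F^{-1}$, the covariance of maximum likelihood.

**Corollary 5.2 (Richer models).** Suppose the family can reweight the modes, in the sense that $v^\top S=Z-w$ for some $v$. Put $\mathcal L=\max_xS(x)^\top\mathbf F^{-1}S(x)$. Then some $u\neq0$ satisfies
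$$\frac{u^\top\boldsymbol\Gamma u}{u^\top\mathbf F^{-1}u}\ \ge\ \frac{\sigma_\mu^2}{4\mathcal L}.$$
Hence the exponents in Thm. 5.1 and Cor. 5.1 persist whenever $\mathcal L$ is polynomial in $N$.

### 5.2 A Matching Upper Bound

**Theorem 5.2 (Efficiency despite blindness).** Suppose that:

(a) *Bounded evidence.* For all $x\in\mathcal X$, $|V|<s$ and $i\notin V$, the log-likelihood ratios are finite and $|\ell_{V\cup\{i\}}(x)-\ell_V(x)|\le L$.

(b) *Concentrated modes.* For each $\tau$ and each $f:\mathcal X\to\mathbb R$ that is 1-Lipschitz in Hamming distance, some $m$ satisfies $\log\mathbb E_{p^\tau}e^{u(f-m)}\le C_1(1+Nu^2)$ for all $u\in\mathbb R$.

Then, with $C=C(L,C_1)$,
$$\log\mathcal I_{\mu_s}\le C\Big(\frac s{\sqrt N}+\frac{s^2}N\Big).$$

Suppose also that $w$ is fixed and Asms. 5.1 and 5.2 hold. For $s\gg\sqrt{N\log N}$ the two theorems give
$$\log\mathcal I_{\mu_s}=\Theta(s^2/N).$$
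For $1\ll s\ll\sqrt N$, one mask per sample has variance $e^{\Omega(s)}$, whereas $\mathcal I_{\mu_s}\to1$.

### 5.3 Noise and Exchangeability Are Both Needed

**Proposition 5.1 (Blindness at no statistical cost).** For all large odd $N$ there are two examples on $\{\pm1\}^N$, each satisfying Asm. 5.2 with absolute constants.

(i) *Without noise.* Here $w$ is arbitrary, and $U_V\ge w(1-w)9^{-|V|}$ for $|V|\le N/8$. For $B=\infty$ and every $\mu_s$ with $s\le2\lfloor N/4\rfloor$, the estimator $\hat\lambda$ equals the maximum-likelihood estimate on every sample.

(ii) *Without exchangeability.* Here $w=1/2$, and Asm. 5.1 holds with $\gamma=1/2$ and $A=1$. Some schedule with exactly $\lfloor N/10\rfloor$ visible coordinates has $\sigma_\mu^2\le16+o(1)$.

Example (i) satisfies both the pinning and the low-visibility assumptions of Cai and Shi. Those assumptions alone therefore imply no loss of efficiency under unlimited resampling.

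## 6 The Conditioned-Product Mixture

A large asymptotic variance can come from rare events that a finite sample never meets. We rule out this explanation for the distribution in the experiments of Cai and Shi.

Fix $\theta,w\in(0,1)$, and let $N$ be odd. Under $\nu_\tau$, the spins are independent with mean $\tau\theta$. The modes are $\mathcal X_\tau=\{\tau\sum_ix_i>0\}$, and $p^\tau=\nu_\tau(\cdot\mid\mathcal X_\tau)$. Pinning holds by their Prop. F.1, and Lemma A.2 checks our other hypotheses.

**Theorem 6.1 (Efficiency, recovery and collapse).** Use $\mu_s$ with $s<N/2$ and $B=\infty$. Let $N\to\infty$, with $s$ and $n$ depending on $N$.

(i) If $s/\sqrt N\to\zeta\in[0,\infty)$, then
$$\mathcal I_{\mu_s}\to\exp\Big(\frac{\theta^2\zeta^2}{1-\theta^2}\Big).$$

(ii) There is $C=C(\theta,w)$ such that $\hat\lambda\to w$ in probability whenever $ne^{-Cs^2/N}\to\infty$.

(iii) If $\log(2n)=o(s^2/N)$, then $\hat\lambda$ converges in law to $\mathrm{Bernoulli}(w)$.

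Part (iii) covers their baseline $s=\lfloor N/2\rfloor$ with any polynomial number of samples. The population risk is almost flat, but the empirical minimizer puts nearly all its mass on a single random mode.

## 7 Conclusion

For concentrated modes with bounded evidence, resampling masks lowers the statistical cost of mode blindness from $e^{\Omega(s)}$ to $e^{O(1+s^2/N)}$. On noisy data with pinned modes, no exchangeable schedule that keeps $s$ tokens visible improves this exponent beyond constants and an additive $O(\log N)$. The excess risk loses sight of the mode weights as soon as $s$ grows, but an unavoidable cost in data appears only around $s=\sqrt N$. Appx. C states the limits of these results.

## A Lemmas and Auxiliary Results

We use throughout that $\log\phi$ and $\log\phi'$ are 1-Lipschitz. We also use that Hoeffding's (1963) inequality holds for sampling without replacement.

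### A.1 Hypercontractivity of Mask Erasure

**Lemma A.1.** Let $V\sim\mu_s^{\rm ind}$. Independently, let $D$ contain each coordinate independently with probability $\delta\in[0,1]$, and put $O=(D,V\setminus D)$. Set
$$\epsilon=1/\log_2N,\qquad r=1+\epsilon,\qquad t=1+\epsilon(1+\delta/2).$$
Then $\|\mathbb E[F\mid O]\|_t\le\|F\|_r$ for every function $F(V)\ge0$.

*Proof.* *Step 1: one coordinate.* Normalize $\mathbb EF=1$. Both values of the visibility bit have probability at least $1/N$, so $F\le N$. Let $\Phi_r(u)=(u^r-1-r(u-1))/r$, and define $\Phi_t$ likewise. Since $N^\epsilon=2$, for $0<u\le N$ we have
$$(1-\delta)\frac{\Phi_t''(u)}{\Phi_r''(u)}=(1-\delta)\Big(1+\frac\delta2\Big)u^{\epsilon\delta/2}\le e^{-\delta/2}\,2^{\delta/2}\le1 .$$
Both functions and their first derivatives vanish at $1$, so $(1-\delta)\Phi_t\le\Phi_r$ on $[0,N]$. The conditional expectation equals $1$ when the bit is erased and $F$ otherwise. By Bernoulli's inequality,
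$$\|\mathbb E[F\mid O]\|_t^t=1+t(1-\delta)\,\mathbb E\Phi_t(F)\le1+\frac tr(\mathbb EF^r-1)\le(\mathbb EF^r)^{t/r}.$$

*Step 2: tensorization.* Let $T_1,T_2$ be contractions from $L^r$ to $L^t$ acting on separate variables. Since $r\le t$, Minkowski's integral inequality gives, with the outer norm written first,
$$\|T_1T_2F\|_{L_2^tL_1^t}\le\|T_2F\|_{L_2^tL_1^r}\le\|T_2F\|_{L_1^rL_2^t}\le\|F\|_r .$$
Induction over the coordinates finishes the proof. ∎

### A.2 Geometry of the Conditioned-Product Mixture

Here $N$ is large and $s<N/2$. Put $b=(1-\theta)/2$, $L_0=\log\frac{1-b}b$ and $i_0=\lfloor s/2\rfloor$.

Call a token of $x\in\mathcal X_\tau$ a *minority* token if it equals $-\tau$. The minority count $J$ of a sample is independent of its mode. Its law is $\mathrm{Bin}(N,b)$ conditioned on $J<N/2$.

Let $S'$ be a sum of $N-s$ independent spins of mean $\theta$. Summing over completions, as in Lemma F.1 of Cai and Shi, shows that a context with $i$ minority tokens has log-likelihood ratio
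$$l(i)=L_0(s-2i)+T(s-2i),\qquad T(y)=\log\frac{\mathbb P(S'>-y)}{\mathbb P(S'>y)},$$
in favor of the sample's own mode. The function $T$ is odd and nondecreasing, and $T(1)\to0$. Therefore
$$l(i+1)\le l(i)-2L_0,\qquad 0\le l(i_0)\le L_0+1. \tag{2}$$

Given $J=j$, the visible minority count $H_j$ has law $h_j(i)=\binom ji\binom{N-j}{s-i}/\binom Ns$. On its support,
$$\frac{h_j(i+1)}{h_j(i)}=\frac{s-i}{i+1}\cdot\frac{j-i}{N-j-s+i+1},\qquad \frac{h_{j+1}(i)}{h_j(i)}=\frac{j+1}{j+1-i}\cdot\frac{N-j-s+i}{N-j}. \tag{3}$$
Define $G_u(j)=\mathbb E\,\phi(u-l(H_j))$. On $\mathcal X_\tau$ we have $g=G_{-\tau a^\star}(J)$.

**Lemma A.2.** The following hold with constants depending only on $\theta$ and $w$.

(i) The mixture satisfies Asm. 5.1 and condition (b) of Thm. 5.2. It satisfies condition (a) for $s\le\theta N/4$.

(ii) Let $b'=(b+\frac12)/2$. There is $c_1>0$ with $G_0(j+1)\ge(1+c_1s/N)\,G_0(j)$ for $0\le j\le b'N$.

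*Proof.* *Part (i).* The law $\nu=(\nu_++\nu_-)/2$ arises from a random constant string by uniform resampling at rate $\gamma=1-\theta$. On $\mathcal X_\tau$ we have $\nu_\tau/2\le\nu\le\nu_\tau$, and $\nu_\tau(\mathcal X_\tau)\ge1/2$. Hence $\min\{w,1-w\}\le p/\nu\le4$.

Condition (b) follows from $p^\tau\le2\nu_\tau$ and the bounded-differences inequality under $\nu_\tau$. For contexts of size at most $\theta N/4$, Chebyshev's inequality gives $|T|\le1$ uniformly. So (a) holds with $L=L_0+2$.

*Part (ii).* Flip a uniformly chosen majority token. Given $H_j$, it is visible with probability $(s-H_j)/(N-j)$. Thus
$$G_0(j+1)-G_0(j)=\sum_{i<s}h_j(i)\,\frac{s-i}{N-j}\,\big[\phi(-l(i+1))-\phi(-l(i))\big],$$
and every term is nonnegative. For $i\le i_0$, (2) gives $l(i)\ge0$ and
$$\frac{\phi(-l(i+1))}{\phi(-l(i))}\ge\frac2{1+e^{-2L_0}}=1+\tanh L_0 .$$
The difference is therefore at least $\frac s{2N}\tanh(L_0)\sum_{i\le i_0}h_j(i)\phi(-l(i))$.

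It remains to show that this last sum is a constant fraction of $G_0(j)$. For $i_0\le i<\min\{j,s\}$ we have $s-i\le i+1$, so (3) gives
$$\frac{h_j(i+1)}{h_j(i)}\le\frac{j-i}{N-j-i}\le\frac{b'}{1-b'}<1 .$$
Hence $\mathbb P(H_j>i_0)=O(h_j(i_0))$, which by (2) is $O\big(h_j(i_0)\phi(-l(i_0))\big)$. ∎

## B Proofs of Statements

We drop the subscript $\mu$ when the schedule is fixed.

### B.1 Proof of Lemma 4.1

The two modes have disjoint supports. Up to a term free of $a$, the loss of a pair $(x,V)$ is therefore the cross-entropy of $Z(x)$ under $\beta_{a,V}=\phi(a+\ell_V(x))$. Its first two derivatives in $a$ are $\beta_{a,V}-Z$ and $\beta_{a,V}(1-\beta_{a,V})$, so it is convex.

At $a^\star$, the derivative contributed by one sample has mean zero. Conditioning on the sample shows that its second moment is
$$U/B+(1-1/B)\,\mathbb Eg^2=U^2\sigma_B^2 .$$
The expected second derivative is $U$.

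*Part (ii).* We have $\mathbb E[Z(1-\beta_V)]=\mathbb E[(1-Z)\beta_V]=U_V$. Hence $w\,\mathbb E_{p^+}g=(1-w)\,\mathbb E_{p^-}g=U$, which gives $\mathbb Eg=2U$ and (1). Jensen's inequality gives $\mathbb Eg^2\le U$, and the ordering of the variances follows.

*Part (iii).* Moving $a$ by $u$ changes both $|\beta_{a,V}-Z|$ and $\beta_{a,V}(1-\beta_{a,V})$ by a factor in $[e^{-u},e^u]$. All masks of one sample give derivatives of the same sign. So at $a^\star+u$, the derivative of one sample has mean at least $(1-e^{-u})U$ and second moment at most $e^{2u}U^2\sigma_B^2$.

If $\hat a\ge a^\star+u$, convexity forces $\widehat R'(a^\star+u)\le0$. Chebyshev's inequality, applied also at $a^\star-u$, yields
$$\mathbb P(|\hat a-a^\star|\ge u)\le\frac{2e^{2u}\sigma_B^2}{n(1-e^{-u})^2}\le\frac{40\sigma_B^2}{nu^2}.$$

*Part (i).* Part (iii) gives consistency, and the third derivative of the loss is bounded. Expand $\widehat R'(\hat a)=0$ around $a^\star$, then apply the central limit theorem and the law of large numbers. ∎

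### B.2 Proof of Theorem 5.1

> **Proof intuition.** Redraw both the token and its visibility on a $\delta$-fraction of the coordinates. The new prediction uses no additional information about the sample, so it must err where the old one was uncertain. Unless $g$ is very uneven, hypercontractivity then forces its total error up by a factor $e^{\Omega(\delta\Lambda)}$. Because the data were already noisy, the same error can rise by at most $\sigma e^{O(N\delta^2)}$, up to polynomial factors. We take $\delta\asymp\Lambda/N$.

Set $\delta=\gamma\Lambda/(6N)\le1$. Take $\epsilon,r,t$ from Lemma A.1, and let $t'=t/(t-1)$.

*Step 1: a degraded predictor.* Draw independently $X\sim p$, $V\sim\mu$, $W\sim\xi^{\otimes N}$, and a set $D$ as in Lemma A.1. Put $O=(D,V\setminus D)$. Using fresh randomness, draw $\widetilde V$ from the conditional law of $V$ given $O$. Let $\widetilde X$ equal $W$ on $D$ and $X$ elsewhere. Define
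$$\widetilde\beta=\beta_{\widetilde V}(\widetilde X),\qquad d(x)=\mathbb E\big[|Z(x)-\widetilde\beta|\ \big|\ X=x\big],\qquad \bar d=\mathbb E\,d(X).$$
By Asm. 5.1, $\operatorname{supp}p$ is closed under replacing tokens by elements of $\operatorname{supp}\xi$, so $\widetilde\beta$ is well defined.

The pair $(\widetilde V,D)$ has the same law as $(V,D)$. Thus $\widetilde V\sim\mu$ is independent of $\widetilde X$.

Also $\widetilde V\setminus D=V\setminus D$. Given $(V,D,\widetilde V,W)$, the prediction $\widetilde\beta$ is therefore a function of $X_V$, and $X$ still has law $p$. Since $Z-\beta_V$ is orthogonal to functions of $X_V$,
$$\mathbb E\big[(Z(X)-\beta_V(X))(Z(X)-\widetilde\beta)\ \big|\ V,D,\widetilde V,W\big]=U_V. \tag{4}$$
The two factors have the same sign, so each may be replaced by its absolute value.

*Step 2: passage to independent masks.* Write $\mathbb E_0$ for expectation over $(V,D)$ with $V\sim\mu_s^{\rm ind}$. Let $\omega=\mu/\mu_s^{\rm ind}$. Since $s$ is a mode of $\mathrm{Bin}(N,s/N)$, we have $\omega\le N+1$.

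The law of $O$ under $\mu$ has density $\bar\omega=\mathbb E_0[\omega\mid O]$ with respect to its law under $\mu_s^{\rm ind}$. Hence the event $\mathcal G=\{\bar\omega\ge1/2\}$ has probability at least $1/2$ under $\mu$. Its conditional probability given $V$ is constant on $\operatorname{supp}\mu$: for $\mu_s$ this follows by symmetry, and for $\mu_s^{\rm ind}$ the event is certain. Define
$$F_x(V)=\omega(V)\,|Z(x)-\beta_V(x)|,\qquad Q_x(O)=\mathbf 1_{\mathcal G}\ \mathbb E\big[|Z(x)-\widetilde\beta|\ \big|\ O,\ X=x\big].$$
Multiply (4) by $\mathbf 1_{\mathcal G}$ and average. Given $(O,X)$, the variables $\widetilde\beta$ and $V$ are independent, so
$$U/2\le\mathbb E_{X\sim p}\,\mathbb E_0[F_XQ_X]. \tag{5}$$
We have $\mathbb E_0F_x=g(x)$, $F_x\le N+1$ and $Q_x\le1$. Therefore
$$\mathbb E_0F_x^r\le(N+1)^\epsilon g(x),\qquad \mathbb E_0Q_x^{t'}\le2\,\mathbb E_0[\bar\omega Q_x]\le2d(x).$$

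*Step 3: the degraded error is large.* Hölder's inequality and Lemma A.1 give $\mathbb E_0[F_xQ_x]\le\|F_x\|_r\|Q_x\|_{t'}$. Insert this in (5), and apply Hölder's inequality over $X$:
$$U/2\le(N+1)^{\epsilon/r}\,\big(\mathbb Eg^{t/r}\big)^{1/t}\,(2\bar d)^{1/t'}. \tag{6}$$
Write $t/r=1+\kappa$, where $0\le\kappa\le1$. Interpolating between $\mathbb Eg=2U$ and $\mathbb Eg^2=U^2\sigma^2$ gives
$$\mathbb Eg^{1+\kappa}\le(\mathbb Eg)^{1-\kappa}(\mathbb Eg^2)^\kappa\le2U\,(U\sigma^2)^\kappa .$$
Raise (6) to the power $t'$ and use $t'/t=t'-1=1/(t-1)$. This yields
$$U\le4^{t'}(N+1)^{\epsilon t'/r}\,(U\sigma^2)^{\kappa/(t-1)}\,\bar d .$$
The exponents satisfy
$$t'\le\frac r\epsilon=1+\log_2N,\qquad \frac\kappa{t-1}=\frac\delta{r(2+\delta)}\ge\frac\delta6 .$$
Since $U\sigma^2\le1$ by Lemma 4.1, we conclude that
$$U\le4N^2(N+1)\,(U\sigma^2)^{\delta/6}\,\bar d. \tag{7}$$

*Step 4: the degraded error is small.* By the independence of $\widetilde V$ and $\widetilde X$,
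$$\bar d\le\mathbb E\,g(\widetilde X)+\mathbb P\big(Z(X)\ne Z(\widetilde X)\big).$$
Suppose $x,y\in\operatorname{supp}p$ lie in different modes and differ only at coordinate $i$. Whenever $i\notin V$ they have the same posterior, so their two absolute errors sum to one. Hence
$$g(x)+g(y)\ge1-s/N\ge1/N. \tag{8}$$
Let $X^{(i)}$ take its first $i$ coordinates from $\widetilde X$ and the rest from $X$. If $Z(X)\ne Z(\widetilde X)$, then (8) applies to some consecutive pair of these strings. It follows that
$$\bar d\le(1+2N^2)\max_{0\le i\le N}\mathbb E\,g(X^{(i)}).$$

Let $\nu^{(i)}$ be defined like $\nu$, but with resampling rate $\gamma+\delta(1-\gamma)$ on the first $i$ coordinates. The law of $X^{(i)}$ is at most $A\nu^{(i)}$. Both $\nu^{(i)}$ and $\nu$ arise by applying the same channel to the random set of resampled coordinates. Data processing gives
$$1+\chi^2(\nu^{(i)}\|\nu)\le\big(1+\delta^2(1-\gamma)/\gamma\big)^N\le e^{N\delta^2/\gamma}.$$
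Cauchy–Schwarz and $\mathbb E_\nu g^2\le AU^2\sigma^2$ now give
$$\bar d\le(1+2N^2)\,A^{3/2}\,U\sigma\,e^{N\delta^2/(2\gamma)}. \tag{9}$$

*Step 5: comparison.* For $N\ge2$ we have $4N^2(N+1)(1+2N^2)\le14N^5$. Combining (7), (9) and $U\le e^{-\Lambda}$,
$$14A^{3/2}N^5\,\sigma^{1+\delta/3}\ \ge\ \exp\Big(\frac{\delta\Lambda}6-\frac{N\delta^2}{2\gamma}\Big)=\exp\Big(\frac{\gamma\Lambda^2}{72N}\Big).$$
By (1), $\sigma\ge2$, so $\sigma^2\ge\sigma^{1+\delta/3}$. Lemma 4.1(ii) extends the bound to every $B$. ∎

### B.3 Proof of Corollary 5.1

Put $c''=1-e^{-c}\le\min\{c,1\}$. Pinning gives $U\le C_0e^{-c''s}$ for $\mu_s^{\rm ind}$, and also for every $\mu_k$ with $k\ge s$. Once $s$ exceeds a constant, Thm. 5.1 applies to these schedules with $\Lambda=c''s/2$. For bounded $s$, the claim follows from $\sigma^2\ge4$ by decreasing $c'$.

An exchangeable schedule is a mixture $\sum_k\pi_k\mu_k$ of uniform laws on sets of fixed size. Sizes with $U_{\mu_k}=0$, including $k=N$, contribute to neither $g$ nor $U$. At most $N$ sizes remain. Dropping nonnegative cross terms and applying Cauchy–Schwarz,
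$$\mathbb Eg^2\ge\sum_k\pi_k^2U_{\mu_k}^2\sigma_{\mu_k}^2\ge\frac{U_\mu^2}N\min_k\sigma_{\mu_k}^2 .$$
So mixing loses at most one more factor of $N$. ∎

### B.4 Proof of Corollary 5.2

The negative gradient of the mask-averaged loss is $\Psi=\mathbb E_{V\sim\mu}\big[S-\mathbb E_p[S\mid X_V]\big]$, so $\boldsymbol\Sigma=\mathbb E[\Psi\Psi^\top]$. The information identity for conditional likelihoods gives
$$\mathbf H=\mathbb E_{V\sim\mu}\,\mathbb E\operatorname{Cov}(S\mid X_V)=\mathbb E[S\Psi^\top].$$
Since $v^\top S=Z-w$, we have $|v^\top\Psi|=g$. Take $u=\mathbf Hv=\mathbb E[S\,(v^\top\Psi)]$. Then
$$u^\top\boldsymbol\Gamma u=v^\top\boldsymbol\Sigma v=\mathbb Eg^2,\qquad u^\top\mathbf F^{-1}u=\big\|\mathbb E[\mathbf F^{-1/2}S\,(v^\top\Psi)]\big\|^2\le\mathcal L\,(\mathbb Eg)^2=4\mathcal LU^2 .$$
Dividing proves the claim. ∎

### B.5 Proof of Theorem 5.2

> **Proof intuition.** Each token is visible under only a fraction $s/N$ of the masks, so it changes $\log g$ by $O(s/N)$. Concentration then limits the fluctuations of $\log g$ to $O(s/\sqrt N)$.

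*Step 1: a Lipschitz bound.* On all of $\mathcal X$, define $g_\tau(x)=\mathbb E_V\,\phi\big(-\tau(a^\star+\ell_V(x))\big)$. It agrees with $g$ on $\operatorname{supp}p^\tau$.

Let $x,y$ differ only at $i$. Write $g^{\rm in}$ and $g^{\rm out}$ for the averages conditional on $i\in V$ and on $i\notin V$. Exchanging $i$ for a uniformly chosen masked coordinate couples these two laws of $V$ and changes $\ell_V$ by at most $2L$. Hence $g^{\rm in}(x)\le e^{2L}g^{\rm out}(x)$, and so $g^{\rm in}(x)\le e^{2L}g_\tau(x)$.

We also have $g^{\rm out}(y)=g^{\rm out}(x)$ and, by (a), $g^{\rm in}(y)\le e^{2L}g^{\rm in}(x)$. Therefore
$$g_\tau(y)\le\big(1+e^{4L}s/N\big)\,g_\tau(x).$$
Thus $\log g_\tau$ is $\eta$-Lipschitz with $\eta=e^{4L}s/N$.

*Step 2: moments.* Apply (b) to $f=\eta^{-1}\log g_\tau$. For $|u|\le N^{-1/2}$, Jensen's inequality reduces to the case $|u|=N^{-1/2}$. For all $u$ we obtain
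$$\log\mathbb E_{p^\tau}e^{u(f-m)}\le2C_1\big(\sqrt N|u|+Nu^2\big).$$
Since $1/\mathbb E_{p^\tau}g\le\mathbb E_{p^\tau}[1/g]$,
$$\frac{\mathbb E_{p^\tau}g^2}{(\mathbb E_{p^\tau}g)^2}\le\mathbb E_{p^\tau}e^{2\eta(f-m)}\,\big(\mathbb E_{p^\tau}e^{-\eta(f-m)}\big)^2\le\exp\big(8C_1\sqrt N\eta+12C_1N\eta^2\big).$$
Substituting in (1) completes the proof. ∎

### B.6 Proof of Proposition 5.1

In both examples the mode is the sign of $\sum_ix_i$. We use that $U_V$ is at most the error probability of any classifier based on $X_V$.

*Part (i).* Let $j=\lfloor N/4\rfloor$, and let $p^\tau$ be uniform on strings with exactly $j$ tokens equal to $-\tau$. By Hoeffding's inequality, a majority vote on $V$ errs with probability at most $e^{-|V|/8}$. This gives pinning.

Given at most $N/8$ tokens, each value of a further token has probability at least $1/9$ under either mode. Hence $|\ell_V|\le|V|\log9$ for $|V|\le N/8$. The stated lower bound on $U_V$ follows because $\log\phi'$ is 1-Lipschitz.

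For $s\le2j$, a context whose two counts differ by at most one is possible in both modes, so $U_{\mu_s}>0$. Each mode is a single orbit under coordinate permutations. The mask-averaged loss of a sample therefore depends only on its mode, and it is strictly convex in $a$.

If $\hat w$ is the empirical frequency of $\mathcal X_+$, then $\widehat R$ is the population risk for data drawn from $q_{\hat w}$. Its unique minimizer is $\lambda=\hat w$. When $\hat w\in\{0,1\}$ the risk is strictly monotone, and the same conclusion holds.

*Part (ii).*

> **Proof intuition.** Give every sample one scheduled mask under which it looks blank. Spread the masks so far apart that the others contribute almost nothing to its escape probability.

*Step 1: the masks.* Let $s=\lfloor N/10\rfloor$ and $M=\lceil e^{N/10^4}\rceil$. There are $s$-sets $V_1,\dots,V_M$ with two properties:

- Any two of them intersect in at most $s/2$ coordinates.
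- For every $V\subseteq[N]$, at most a fraction $e^{-|V|/4}+\sqrt{N/M}$ of them contain more than half of $V$.

Indeed, a uniform $s$-set contains more than half of a fixed $V$ with probability at most $e^{-|V|/4}$. For independent uniform sets, the two properties fail with probability at most $M^2e^{-s/4}$ and $2^Ne^{-2N}$ respectively. Both tend to zero. Let $\mu$ be uniform on such a family.

*Step 2: the data.* Draw $\tau\in\{\pm1\}$ and $m\in[M]$ uniformly. Given these, the spins are independent, with mean $0$ on $V_m$ and mean $\tau/2$ elsewhere. Each spin takes each value with probability at least $1/4$, so Asm. 5.1 holds with $\gamma=1/2$ and $A=1$. By symmetry $w=1/2$. Given $(\tau,m)$, the mode differs from $\tau$ with probability at most $e^{-N/10}$.

Write $S_V=\sum_{i\in V}X_i$. If $|V\cap V_m|\le|V|/2$, Hoeffding's inequality gives
$$\mathbb P\big(\tau S_V\le|V|/8\mid\tau,m\big)\le e^{-|V|/128}. \tag{10}$$
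Therefore $U_V\le e^{-|V|/128}+e^{-|V|/4}+\sqrt{N/M}+e^{-N/10}$, which gives pinning.

*Step 3: the variance.* Fix $k$, and put $E_\pm=\{\pm S_{V_k}>s/8\}$ and $\eta=e^{-s/128}+e^{-N/10}$. When $m=k$, each of $E_\pm$ has probability at most $e^{-s/128}$. When $m\ne k$, (10) applies. So each of
$$\mathbb P(E_+,\,Z=0),\qquad \mathbb P(E_-,\,Z=1),\qquad \mathbb P\big(m\ne k,\ \text{neither }E_+\text{ nor }E_-\big)$$
is at most $\eta$. The event $E_+$ depends only on $X_{V_k}$, so
$$\mathbb E\big[|Z-\beta_{V_k}|\,;E_+\big]=2\,\mathbb E\big[\beta_{V_k}(1-\beta_{V_k})\,;E_+\big]\le2\,\mathbb P(E_+,Z=0)\le2\eta .$$
The same bound holds on $E_-$. Hence $\mathbb E[|Z-\beta_{V_k}|\,;m\ne k]\le5\eta$.

Now $g(X)\le1/M+g'$, where $g'=M^{-1}\sum_{k\ne m}|Z-\beta_{V_k}|\in[0,1]$. We have $\mathbb E\,g'^2\le\mathbb E\,g'\le5\eta=o(M^{-2})$, so $\mathbb Eg^2\le(1+o(1))M^{-2}$.

Given $m=k$, the context $X_{V_k}$ is independent of $\tau$. This gives $U_{V_k}\ge(1/4-e^{-N/10})/M$. The two bounds yield $\sigma^2\le16+o(1)$. ∎

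### B.7 Proof of Theorem 6.1

> **Proof intuition.** The logarithm of a sample's escape probability grows with its minority count at a rate of order $s/N$. At $s\asymp\sqrt N$ this makes $g$ asymptotically lognormal. At larger $s$, the sample with the most minority tokens outweighs all others unless $n$ is very large.

We use the notation of Appx. A.2.

*Part (i).* The case $\zeta=0$ follows from Thm. 5.2 and Lemma A.2(i). Let $\zeta>0$ and $u=-\tau a^\star$. The estimates below are uniform over $|j-bN|\le N^{2/3}$.

By (3), $h_j(i+1)/h_j(i)=(1+o(1))\,e^{-L_0}(s-i)/(i+1)$. The fraction $(s-i)/(i+1)$ is at most one for $i\ge i_0$ and at least one for $i<i_0$. By (2), $\phi(u-l(i))\le e^{u-2L_0(i_0-i)}$ for $i\le i_0$, and $\phi(u-l(i_0))$ is bounded below. Consequently, for all $0\le i\le s$,
$$\frac{h_j(i)\,\phi(u-l(i))}{h_j(i_0)\,\phi(u-l(i_0))}\le Ce^{-(L_0-o(1))|i-i_0|}.$$
Under weights proportional to $h_j(i)\phi(u-l(i))$, the mean of $i$ is therefore $s/2+O(1)$.

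The second ratio in (3) equals $1+\frac i{bN}-\frac{s-i}{(1-b)N}+o(s/N)$. Averaging it under these weights gives
$$\frac{G_u(j+1)}{G_u(j)}=1+\Big(\frac\theta{2b(1-b)}+o(1)\Big)\frac sN .$$
Let $j_0=\lfloor bN\rfloor$. By the central limit theorem for $J$, the variable $\log(G_u(J)/G_u(j_0))$ converges in law to a centered normal with variance
$$v=\frac{\theta^2\zeta^2}{4b(1-b)}=\frac{\theta^2\zeta^2}{1-\theta^2}.$$
By Step 1 of Appx. B.5, its absolute value is $O(|J-j_0|/\sqrt N)$. All its exponential moments are thus bounded uniformly in $N$, so they converge. Both ratios in (1) tend to $e^{2v}/e^v=e^v$.

*Part (ii).* By Lemma 4.1(iii), it suffices to show $\sigma^2=O(e^{Cs^2/N})$. For $s\le\theta N/4$ this is Thm. 5.2. For larger $s$, every string has mass $e^{-O(N)}$, so (8) gives $2U=\mathbb Eg\ge e^{-O(N)}$. Then $\sigma^2\le1/U\le e^{O(N)}=e^{O(s^2/N)}$.

*Part (iii).* *Step 1: the binomial tail.* Choose $\Delta$ with $\sqrt{N\log(2n)}\ll\Delta\ll s$. Removing the conditioning $J<N/2$ changes the law of the $n$ minority counts by at most $ne^{-\Omega(N)}=o(1)$ in total variation. We may therefore take $J_1,\dots,J_n$ to be independent $\mathrm{Bin}(N,b)$ variables, independent of the modes $\tau_1,\dots,\tau_n$. With probability $1-o(1)$, all of them are at most $bN+\Delta\le b'N$.

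Let $\pi$ be the binomial mass function, and let $\bar F(j)=\sum_{i\ge j}\pi(i)$. For $0\le i\le bN+2\Delta$ we have $\pi(i+1)/\pi(i)\ge1-O(\Delta/N)$. Since $N/\Delta\le\Delta$, it follows that $\pi(j+k)=\Omega(\pi(j))$ for $j\le bN+\Delta$ and $1\le k\le N/\Delta$. Summing over $k$ gives, for a suitable constant $C'$,
$$\log\frac{\bar F(j)}{\bar F(j+1)}\le\frac{\pi(j)}{\bar F(j+1)}\le h:=\frac{C'\Delta}N\qquad(0\le j\le bN+\Delta).$$

*Step 2: one sample dominates.* Generate $J_k$ from independent uniform variables $Y_k$ by the rule $\bar F(J_k+1)<Y_k\le\bar F(J_k)$. Let $*$ be the index of the smallest $Y_k$. On the event of Step 1, we have $Y_k/Y_*\le e^{h(J_*-J_k+1)}$. Lemma A.2(ii) then gives
$$\frac{G_0(J_k)}{G_0(J_*)}\le(1+c_1)\Big(\frac{Y_*}{Y_k}\Big)^K,\qquad K=\frac{\log(1+c_1s/N)}h\asymp\frac s\Delta\to\infty .$$
For $n\ge2$,
$$\mathbb E\sum_{k\ne*}\Big(\frac{Y_*}{Y_k}\Big)^K=n(n-1)\int_0^1(1-y)^{n-2}\int_y^1\Big(\frac yz\Big)^K dz\,dy\le\frac1{K-1}.$$
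Hence $\sum_{k\ne*}G_0(J_k)/G_0(J_*)\to0$ in probability. For $n=1$ the sum is empty.

*Step 3: collapse.* We have
$$n\widehat R'(a)=-\sum_k\tau_k\,G_{-\tau_ka}(J_k),\qquad e^{-|a|}\le G_{\pm a}/G_0\le e^{|a|}.$$
For each fixed $a$, Step 2 shows that $\widehat R'(a)$ has sign $-\tau_*$ with probability tending to one. By convexity, $\tau_*\hat a\to\infty$ in probability. The index $*$ is independent of the modes, so $\mathbb P(\tau_*=+)=w$. ∎

## C Limitations and Open Directions

**Scope of the lower bound.** Thm. 5.1 concerns the asymptotic variance of the masked estimator. It does not restrict other estimators, since counting modes is efficient. Our finite-sample failure result is proved only for the conditioned-product mixture. For general noisy data, the polynomial prefactor leaves the range between $\sqrt N$ and $\sqrt{N\log N}$ unresolved.

**Computation.** By Lemma 4.1(i), a constant value of $\sigma^2_{\mu,B}/n$ still requires $nB=\Omega(1/U_\mu)$ masked examples. Resampling saves data but does not save loss evaluations. The low-visibility masks proposed by Cai and Shi raise $U_\mu$ and so address both costs.

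**Per-token losses.** Remark 3.1 covers per-token losses summed over all visible sizes from $s$ upward. At a single visible size, the derivatives contributed by different masks need not share a sign. Our argument does not apply there, and we leave that case open.
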